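# Sharp Stability Exponents for Multi-Task Learning with Partially Shared Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning (MTL), a parameter is often shared by only some of the tasks. If the tasks have similar feature structures and all other parameters are frozen, one training example moves a parameter shared by $m$ tasks by $\mathcal O(1/m)$. We ask what happens when all parameters are learned together. For every sharing pattern, we express the worst-case stability exactly as the value of a geometric program whose constraints form a Muckenhoupt $A_2$ condition. For every hierarchy of tasks, we determine it up to constants through an explicit tree metric. Let $\kappa>1$ bound the dissimilarity of the tasks' curvatures, and put $a=2\sqrt\kappa/(1+\kappa)$. Over all hierarchies, the sharp rate for a parameter shared by $m$ tasks is $m^{-(1+a)/2}$. The sharp rate for the influence between two tasks whose smallest common group has $M$ members is $M^{-a}$. Small deviations in $T$ tasks can be amplified on one particular task by a factor of order $T^{(1-a)/2}$, and by no more.

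## 1 Introduction

One explanation for the success of multi-task learning is that related tasks regularize one another. Liu, Tao, Song and Maybank (2017) made this precise for predictors $w_t+\theta$, where $\theta$ is common to $T$ tasks. They assumed that the observations of each task reconstruct the feature vectors of all tasks. With the $w_t$ held fixed, they proved that $\theta$ has uniform stability $\mathcal O(1/T)$. Their Remarks 15 and 17 carry this over to a parameter shared by $m$ of the tasks, with rate $\mathcal O(1/m)$.

Partial sharing is common, particularly along a tree of tasks (Han & Zhang, 2015; Lu et al., 2017). In such models, however, no parameter is held fixed. Replacing an example moves the parameters that its task shares with a few neighbours. The neighbours adjust the parameters that they share more widely, and the disturbance travels up the tree. This suggests a question: *is a parameter shared by $m$ tasks still $\mathcal O(1/m)$-stable when everything is refitted?*

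We show that it is not, and we determine the correct rate. The loss is polynomial in $m$, with an exponent set by the similarity of the feature structures. It already occurs for least squares with binary labels, on a balanced binary tree, in dimension $\mathcal O(\log m)$.

The same analysis describes the performance of one particular task. The true predictors of all tasks can converge to a common vector, with no noise in the data, while the jointly trained predictor of one task diverges.

### 1.1 Related Work

Uniform stability is due to Bousquet and Elisseeff (2002). Audiffren and Kadri (2013) and Zhang (2015) obtained it for MTL from explicit regularizers, and Liu et al. (2017) obtained it from the feature structures. For one global parameter together with local ones, Chen et al. (2023) studied stability in personalized federated learning. Tu et al. (2025) computed influence functions for such models by a Schur complement. Duan and Wang (2023) and Kim (2026) bounded the errors of individual tasks for estimators that shrink towards common parameters. These works do not treat propagation through many levels of sharing.

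Demko, Moss and Smith (1984) found the decay rate of inverses of band matrices. Rebeschini and Tatikonda (2019), Shin et al. (2022) and Lin et al. (2022) proved decay of sensitivity in optimization over networks. Their bounds decay in graph distance. In a hierarchy every two tasks share the root parameter, so graph distance gives no decay. The role of the Lebesgue constant in misspecified least squares is classical. The preprint *Beyond Least Squares* (2026) shows that a bounded change of design density can destroy a dimension-free bound on that constant. We find the order of the corresponding worst-case constant for every hierarchy.

Three ideas in our proofs are borrowed. Rewriting an elliptic equation as a contraction is the device used by Meyers (1963). Proving decay through weighted norms goes back to Combes and Thomas (1973), and our weight condition has the form introduced by Muckenhoupt (1972). Our converse is a lossless S-procedure in the spirit of Megretski and Treil (1993). To our knowledge, the exact formula, the tree metric and the exponents below are new.

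### 1.2 Main Contributions

1. We give an exact formula for the worst-case stability of joint training under an arbitrary sharing pattern (Theorem 1).
2. For every hierarchy, we prove matching upper and lower bounds on the influence of a task on a parameter, of a task on another task, and of all tasks on one task (Theorem 2). The three sharp exponents follow (Corollary 1).
3. We show that the rate falls to $m^{-1/2}$ when groups may overlap (Proposition 1). We also determine the worst-case amplification of misspecification on one task (Proposition 2).

Section 2 sets up the model, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

Let $[T]=\{1,\dots,T\}$ index the tasks, with $T\ge2$. A *pattern* $\mathcal F$ is a family of nonempty subsets of $[T]$, called *groups*. We assume that it contains all singletons and that any two tasks are joined by a chain of intersecting groups.

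A *scheme* for $\mathcal F$ is a finite-dimensional Euclidean space $\mathcal H$ with subspaces $\mathcal H_N$, $N\in\mathcal F$, possibly zero, such that
$$\mathcal H=\bigoplus_{N\ni t}\mathcal H_N$$
is an orthogonal sum for each $t$. Write $P_N$ for the orthogonal projection onto $\mathcal H_N$. We study
$$\min_{\theta_N\in\mathcal H_N}\ \sum_{t=1}^T L_t(h_t),\qquad h_t=\sum_{N\ni t}\theta_N,\qquad L_t(h)=\frac1n\sum_{i=1}^n\ell(y_{t,i},\langle h,x_{t,i}\rangle).\tag{1}$$
If the groups are $[T]$ and the singletons, then $h_t=w_t+\theta$, with orthogonality making the two parts identifiable.

Suppose that the samples change, giving losses $L'_t$ and a minimizer $\theta'$ with predictors $h'_t$. We measure the change by the *forces*
$$g_t=\nabla L_t(h'_t)-\nabla L'_t(h'_t),\qquad \|g\|^2=\sum_t\|g_t\|^2 .$$
A task whose sample is unchanged has $g_t=0$.

**Definition 1 (Hierarchy).** A pattern is a *hierarchy* if it contains $[T]$ and any two groups are nested or disjoint. The groups then form a tree, in which the parent $N^+$ of $N$ is the smallest group strictly containing it.

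## 3 Main Results

Fix $\kappa>1$. We normalize the strong convexity constant of the loss to one.

**Assumption 1.** The loss is twice continuously differentiable in the prediction, with $1\le\ell''\le\kappa_1$. For the original samples, the matrices $\Sigma_t=\frac1n\sum_ix_{t,i}x_{t,i}^\top$ satisfy $I\preceq\Sigma_t\preceq\kappa_2I$, where $\kappa_1\kappa_2\le\kappa$.

This is a two-sided version of the reconstruction assumption of Liu et al. (2017). Indeed, any $x$ with $\|x\|\le r\sqrt n$ equals $\sum_i\alpha_ix_{t,i}$, where $\alpha_i=\langle\Sigma_t^{-1}x,x_{t,i}\rangle/n$ and $\|\alpha\|\le r$.

Throughout, we write
$$k=\frac{\kappa-1}{\kappa+1},\qquad a=\sqrt{1-k^2}=\frac{2\sqrt\kappa}{\kappa+1},\qquad \eta=\frac2{\kappa+1}.$$
The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\kappa$.

**Definition 2 (Stability coefficients).** For a pattern $\mathcal F$, define
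$$\beta(s,N)=\sup\frac{\|\theta'_N-\theta_N\|}{\|g_s\|},\qquad \gamma(s,t)=\sup\frac{\|h'_t-h_t\|}{\|g_s\|},\qquad \Lambda(t)=\sup\frac{\|h'_t-h_t\|}{\max_s\|g_s\|}.$$
The suprema range over all schemes, all losses and samples satisfying Assumption 1, and all changes with $g\neq0$. For $\beta$ and $\gamma$, only task $s$ may change. For $\Lambda$, every task may change.

**Remark 1.** Suppose that feature vectors have norm at most $r\sqrt n$, and that $|\ell'|\le\sigma$ at the learned predictions. Replacing one example of task $s$ gives $\|g_s\|\le2\sigma r/\sqrt n$, so
$$|\langle\theta'_N-\theta_N,x\rangle|\le2\sigma r^2\beta(s,N).$$
This is the bound in Theorem 3 of Liu et al. (2017), with $\beta(s,N)$ in place of $1/T$. By Lemma 1 below, flipping one binary label attains it up to a constant, with $r$ and $\sigma$ depending only on $\kappa$.

### 3.1 Arbitrary Patterns

**Theorem 1 (Main result one).** *Let $J\subseteq[T]$ be the nonempty set of tasks that may change, and let $\lambda_N\ge0$, $N\in\mathcal F$, be not all zero. Then*
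$$\sup\frac{\sum_N\lambda_N\|\theta'_N-\theta_N\|^2}{\|g\|^2}=\eta^2\inf B,$$
*where the infimum is over $B>0$ and weights $\omega_1,\dots,\omega_T>0$ such that*
$$\Big(\lambda_N+k^2\sum_{t\in N}\omega_t\Big)\Big(\frac{|N\cap J|}{B}+\sum_{t\in N}\frac1{\omega_t}\Big)\le|N|^2\qquad\text{for all }N\in\mathcal F.\tag{2}$$

The proof is in Section 4.2.

**Remark 2.** The program is convex in the variables $\log B$ and $\log\omega_t$. Without the terms in $\lambda_N$ and $B$, condition (2) says that the $A_2$ characteristic of $\omega$ over the groups is at most $k^{-2}$.

Without further structure, the rate $1/m$ fails for every $\kappa>1$.

**Proposition 1.** *Every pattern satisfies $\beta(s,N)\le|N|^{-1/2}$. For every $m$, there are a pattern, a task $s$ and a group $N$ of size $m$ with $\beta(s,N)\ge\eta k/(2\sqrt m)$.*

This is also proved in Section 4.2.

### 3.2 Hierarchies

Give the edge between $N$ and $N^+$ the length
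$$\varphi\Big(\tfrac12\ln\frac{|N^+|}{|N|}\Big),\qquad\text{where}\quad \varphi(x)=\operatorname{arsinh}(a\sinh x).$$
Let $D$ be the resulting metric on the tree. We identify a task with its singleton.

**Theorem 2 (Main result two).** *For every hierarchy, all tasks $s,t$ and every group $N$,*
$$\beta(s,N)\asymp\frac{e^{-D(s,N)}}{\sqrt{|N|}},\qquad \gamma(s,t)\asymp e^{-D(s,t)},\qquad \Lambda(t)\asymp\sqrt T\,e^{-D(t,[T])}.$$
*Each lower bound is attained by least squares with labels $\pm1$, in dimension equal to the number of groups on the path concerned.*

The proof is in Section 4.3.

**Corollary 1.** *Let $m=|N|$, and let $M$ be the size of the smallest group containing $s$ and $t$. In every hierarchy,*
$$\beta(s,N)\lesssim m^{-(1+a)/2},\qquad\gamma(s,t)\lesssim M^{-a},\qquad\Lambda(t)\lesssim T^{(1-a)/2}.$$
*Moreover:*

1. *For every value of $m$, $M$ or $T$, some hierarchy attains the corresponding bound up to a constant.*
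2. *On a complete $b$-ary tree, with $s\in N$, all three relations hold with $\asymp$ after replacing $a$ by $a_b=\varphi(\frac12\ln b)/(\frac12\ln b)<1$.*
3. *If $N$ is $p$ levels above $s$, then $1/m\lesssim\beta(s,N)\lesssim a^{-p}/m$.*

The proof is in Section 4.4.

**Remark 3.** By the last item, the rate $1/m$ survives joint training at bounded depth. It is lost when the depth grows. For $\kappa=9$, the three sharp rates are $m^{-4/5}$, $M^{-3/5}$ and $T^{1/5}$. The binary tree is then close to the worst case, with $a_2\approx0.608$ against $a=0.6$.

**Remark 4.** Suppose that the hierarchy consists of increasingly coarse partitions, and that all cells of partition $l$ use one subspace $\mathcal H^{(l)}$. The model then says that $h_s-h_t\in\sum_{j<l}\mathcal H^{(j)}$ whenever $s$ and $t$ share a cell of partition $l$. This condition does not involve the inner product. Hence the bounds on $\gamma$ and $\Lambda$ hold whenever $G\preceq\Sigma_t\preceq\kappa_2G$ for some common $G\succ0$, with predictors measured in the $G$-norm and forces in its dual. In this setting $\kappa_2$ measures only the dissimilarity between tasks.

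We now turn to the error on one particular task.

**Proposition 2.** *Consider (1) with loss $\frac12(y-\langle h,x\rangle)^2$ and fixed features satisfying $I\preceq\Sigma_s\preceq\kappa I$. Let $y_{s,i}=\langle h^*_s,x_{s,i}\rangle+\xi_{s,i}$, with independent centred noise of variance at most $\nu^2$. Suppose that some predictors $h_s^\circ=\sum_{N\ni s}\theta^\circ_N$ of the model satisfy $\max_s\|h_s^*-h_s^\circ\|\le\epsilon$. Then*
$$E\|h_t-h_t^*\|^2\le\big(1+\kappa\Lambda(t)\big)^2\epsilon^2+\frac{\nu^2}n\sum_{N\ni t}\frac{\dim\mathcal H_N}{|N|}.$$
*Conversely, some noiseless instance with $\max_s\|h_s^*\|\le\epsilon$ has $\|h_t-h_t^*\|\ge(\Lambda(t)/2-1)\epsilon$. On that instance, separate training is exact, and fitting a single predictor to all tasks has error at most $2\epsilon$.*

The proof is in Section 4.4.

**Remark 5.** Independent noise is thus averaged at the full rate $1/(n|N|)$, whereas systematic deviations can be amplified. On a binary tree with $\epsilon=T^{-(1-a_2)/4}$, all true predictors tend to zero while the error on one task tends to infinity.

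**Remark 6.** The exponents are properties of joint training. Fitting the tasks separately and averaging their $\mathcal H_N$-components over $N$ is $\mathcal O(1/|N|)$-stable for every pattern, since only one term of the average changes.

## 4 Proof

### 4.1 Used Tools

Fix a scheme, symmetric matrices $I\preceq A_t\preceq\kappa I$, and vectors $g_t$. The *response* to $g$ is the solution $\Delta=(\Delta_N)$, $\Delta_N\in\mathcal H_N$, of
$$\sum_{t\in N}P_N(A_tu_t-g_t)=0\quad(N\in\mathcal F),\qquad u_t=\sum_{N\ni t}\Delta_N.\tag{3}$$
In block form this reads $H\Delta=F$, where $H_{NN'}=\sum_{t\in N\cap N'}P_NA_tP_{N'}$ and $F_N=\sum_{t\in N}P_Ng_t$.

Let $W$ multiply block $N$ by $|N|$. Since $\langle\Delta,H\Delta\rangle=\sum_t\langle u_t,A_tu_t\rangle$, we have $W\preceq H\preceq\kappa W$. Thus the response exists and is unique. From $\sum_t\langle u_t,A_tu_t\rangle=\sum_t\langle u_t,g_t\rangle$ we get
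$$\sum_N|N|\,\|\Delta_N\|^2=\sum_t\|u_t\|^2\le\|g\|^2.\tag{4}$$
For a second force $\tilde g$, the symmetry of $H$ gives
$$\sum_t\langle\tilde g_t,u_t\rangle=\langle\tilde F,H^{-1}F\rangle=\sum_t\langle g_t,\tilde u_t\rangle.\tag{5}$$

**Lemma 1.** *Under Assumption 1, $\theta'-\theta$ is the response to $g$ for some matrices $A_t$ as above. Conversely, up to a common scaling of $g$ and $\Delta$, every response arises from least squares with labels $\pm1$, by flipping one label in each task with $g_t\ne0$.*

**Proof.** For the first claim, take $A_t=\int_0^1\nabla^2L_t(h_t+v(h_t'-h_t))\,dv$ and subtract the two optimality conditions of (1).

For the converse, scale so that $\max_t\|g_t\|=1$. Let $d=\dim\mathcal H$ and $n=2d+2$. Put $v_{t,0}=g_t/2$, and let $v_{t,1},\dots,v_{t,d}$ be the columns of $(A_t/2-g_tg_t^\top/4)^{1/2}$. Give task $t$ each vector $\sqrt n\,v_{t,i}$ twice, once with each label, and use the loss $\frac12(y-\langle h,x\rangle)^2$. Then $\Sigma_t=A_t$ and $\nabla L_t(h)=A_th$. Flipping the negative label of $\sqrt n\,v_{t,0}$ produces the force $g_t/\sqrt n$. $\square$

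In this construction the features have norm at most $r\sqrt n$, with $r=\sqrt{\kappa/2}$. After a single flip, (4) bounds all predictions on this ball by $r$. Hence $\sigma=1+r$ is valid in Remark 1.

By Lemma 1, it suffices to study responses.

**Lemma 2.** *A family $\Delta$ is the response to $g$ for some matrices $I\preceq A_t\preceq\kappa I$ if and only if there are vectors $e_t$ such that, with $f_t=\eta g_t$,*
$$\Delta_N=\frac1{|N|}\sum_{t\in N}P_N(e_t+f_t)\quad(N\in\mathcal F)\tag{6}$$
*and $\|e_t\|\le k\|u_t\|$ for all $t$.*

**Proof.** The condition $I\preceq A_t\preceq\kappa I$ is equivalent to $\|I-\eta A_t\|\le k$. With $e_t=(I-\eta A_t)u_t$, equations (3) and (6) coincide. Conversely, if $\|e_t\|\le k\|u_t\|$, a multiple of a reflection or of the identity maps $u_t$ to $e_t$. This matrix is symmetric with norm at most $k$, and we take it as $I-\eta A_t$. $\square$

Our examples use the *coordinate scheme* of a list of groups. It has one coordinate for each listed group $N$. That coordinate belongs to $\mathcal H_N$, and also to $\mathcal H_{\{t\}}$ for each $t\notin N$.

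### 4.2 Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Suppose that (2) holds. Apply the Cauchy–Schwarz inequality to (6), with weight $\omega_t$ on $e_t$ and weight $B$ on $f_t$. Together with (2), this gives
$$\Big(\lambda_N+k^2\sum_{t\in N}\omega_t\Big)\|\Delta_N\|^2\le\sum_{t\in N}\big(\omega_t\|P_Ne_t\|^2+B\|P_Nf_t\|^2\big).$$
Summing over $N$ and using orthogonality, we obtain
$$\sum_N\lambda_N\|\Delta_N\|^2+k^2\sum_t\omega_t\|u_t\|^2\le\sum_t\omega_t\|e_t\|^2+B\eta^2\|g\|^2.$$
Since $\|e_t\|\le k\|u_t\|$, the supremum in the theorem is at most $\eta^2B$.

For the converse, note that the supremum is finite by (4). Fix any $B>0$ such that $\eta^2B$ is at least the supremum. We construct weights satisfying (2).

A *configuration* is a scheme together with arbitrary vectors $e_t,f_t$, where $f_t=0$ outside $J$. Define $\Delta$ by (6), and define the *profile* of the configuration as
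$$\Big(\sum_N\lambda_N\|\Delta_N\|^2-B\|f\|^2,\ \ \big(k^2\|u_t\|^2-\|e_t\|^2\big)_{t\in[T]}\Big)\in\mathbb R^{T+1}.$$
Profiles add under direct sums of configurations and scale quadratically, so they form a convex cone. By Lemma 2 and the choice of $B$, this cone misses the open positive orthant. Separation gives a nonzero vector $(\tau,\omega_1,\dots,\omega_T)\ge0$ whose inner product with every profile is nonpositive.

Apply this to the coordinate scheme of a single group $N$, with $e_t=f_t=0$ outside $N$. For all real $e_t$ ($t\in N$) and $f_t$ ($t\in N\cap J$),
$$\Big(\tau\lambda_N+k^2\sum_{t\in N}\omega_t\Big)\frac{(\sum e_t+\sum f_t)^2}{|N|^2}\le\sum\omega_te_t^2+\tau B\sum f_t^2.\tag{7}$$

Suppose that some $\omega_t=0$. Taking only $e_t$ nonzero in (7) shows that $\omega$ vanishes on every group containing $t$. By connectivity $\omega=0$. Then (7) gives $\tau\lambda_N=0$ for all $N$, so $\tau=0$, a contradiction. Thus all $\omega_t>0$.

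Taking $N=\{s\}\subseteq J$ and only $f_s$ nonzero shows that $\tau>0$. Normalize so that $\tau=1$. The choice $e_t=1/\omega_t$, $f_t=1/B$ in (7) now gives (2). $\square$

**Proof of Proposition 1.** The upper bound is (4). For the lower bound, let $N=[m]$ and $s=m+1$. Take as groups the singletons, $N$, and the pairs $\{s,t\}$ for $t\in N$. Apply Theorem 1 with $J=\{s\}$, $\lambda_N=1$, and all other $\lambda$ equal to zero.

Condition (2) for $\{s,t\}$ implies $1/\omega_t\ge k^2/(4B)$. Condition (2) for $N$ implies $\sum_{t\in N}1/\omega_t\le m^2$. Hence $B\ge k^2/(4m)$. $\square$

### 4.3 Proof of Theorem 2

We first construct weights that satisfy (2) with equality along a chain of groups. They yield both bounds for paths that go up the tree. A Schur complement then handles paths that go up and come down.

Fix a group $N_0$, and let $N_0\subset N_1\subset\dots\subset N_p=[T]$ be its successive ancestors. Put
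$$m_i=|N_i|,\qquad b_i=\frac{m_i}{m_{i-1}},\qquad E_i=e^{2D(N_0,N_i)},\qquad\rho_i=\frac{E_i}{E_{i-1}}.$$
The definition of $D$ says that $\sqrt{\rho_i}-1/\sqrt{\rho_i}=a(\sqrt{b_i}-1/\sqrt{b_i})$. Hence $1<\rho_i<b_i$, and squaring gives
$$(b_i-\rho_i)(b_i-1/\rho_i)=k^2(b_i-1)^2.\tag{8}$$

For $i\ge1$, define
$$\Omega_i=\frac{E_i(b_i-1/\rho_i)}{k(b_i-1)}=\frac{E_i}k\Big(1+\frac a{\sqrt{b_i\rho_i}}\Big)=\frac{E_{i-1}}k\big(1+a\sqrt{b_i\rho_i}\big).$$
The last two expressions show that
$$E_i/k<\Omega_i<(1+a)E_i/k<\Omega_{i+1},\tag{9}$$
where the final inequality applies when $i<p$. The first expression and (8) give
$$(m_i-m_{i-1})\Omega_i=\frac{m_iE_i-m_{i-1}E_{i-1}}k,\qquad\frac{m_i-m_{i-1}}{\Omega_i}=\frac1k\Big(\frac{m_i}{E_i}-\frac{m_{i-1}}{E_{i-1}}\Big).\tag{10}$$

**Lemma 3.** *If $g$ is supported on $N_0$ and $0\le i<p$, then $\sum_{t\notin N_i}\|u_t\|^2\le8\kappa\|g\|^2/E_{i+1}$.*

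**Proof.** Put $\mu=1+a^2(b_{i+1}-1)/2$ and $\lambda=a^2k\mu E_i/4$. We apply Theorem 1 with $J=N_0$, $B=k/a^2$, $\lambda_N=\lambda|N\setminus N_i|$, and
$$\omega_t=\begin{cases}1/k,&t\in N_0,\\ \Omega_j,&t\in N_j\setminus N_{j-1},\ 1\le j\le i,\\ \mu E_i,&t\notin N_i.\end{cases}$$
Write $X=\sum_{t\in N}\omega_t$ and $Y=|N\cap J|/B+\sum_{t\in N}1/\omega_t$. Every group falls into one of the following cases, and we check (2) in each.

* If $N\subseteq N_0$, then $X=Y=|N|/k$, and equality holds.
* If $N=N_j$ with $j\le i$, then (10) gives $X=m_jE_j/k$ and $Y=m_j/(kE_j)$. Equality holds again.
* If $N\subseteq N_j\setminus N_{j-1}$ with $1\le j\le i$, then $\omega$ is constant on $N$, and (2) reads $k^2\le1$.
* If $N\cap N_i=\emptyset$, then (2) reads $\lambda\le a^2\mu E_i$, which is true.
* The remaining case is $N=N_j$ with $j>i$.

In the last case, put $z=m_j-m_i$. Then
$$X=\frac{E_i(m_i+k\mu z)}k,\qquad Y=\frac{m_i+kz/\mu}{kE_i},\qquad m_i(\mu-1)\le\frac{a^2z}2 .$$
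Using $\mu+1/\mu\le2+(\mu-1)$ and $2(1-k)\ge a^2$, we get
$$k^2XY\le m_i^2+2km_iz+\tfrac12a^2z^2+k^2z^2\le m_j^2-\tfrac12a^2zm_j.$$
Also $\lambda_NY=\frac14a^2z(\mu m_i+kz)\le\frac12a^2zm_j$. Adding the two inequalities proves (2).

Since $\sum_N\lambda_N\|\Delta_N\|^2=\lambda\sum_{t\notin N_i}\|u_t\|^2$ and $\mu\ge a^2\rho_{i+1}/2$, Theorem 1 gives
$$\sum_{t\notin N_i}\|u_t\|^2\le\frac{4\eta^2\|g\|^2}{a^4\mu E_i}\le\frac{8\eta^2\|g\|^2}{a^6E_{i+1}}.$$
Finally, $\eta^2/a^6=(1+\kappa)^4/(16\kappa^3)\le\kappa$. $\square$

Let $j^-$ be the largest index with $m_{j^-}\le m_j/2$, when there is one. Then $E_j/E_{j^-+1}\le m_j/m_{j^-+1}<2$, so
$$\sum_{t\notin N_{j^-}}\|u_t\|^2\le16\kappa\|g\|^2/E_j.\tag{11}$$
For $l\ge j$, at least half of $N_l$ lies outside $N_{j^-}$. Therefore
$$\sum_{l\ge j}m_l\|\Delta_{N_l}\|^2\le32\kappa\|g\|^2/E_j.\tag{12}$$
If $j^-$ does not exist, then $E_j\le m_j/m_0<2$, and (12) follows from (4).

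**Lemma 4.** *Let $1\le q\le p$ and $c_0=ak^2\eta/2$. In the coordinate scheme of $N_0,\dots,N_q$, there are matrices $A_t$ and a nonzero force $g$ such that*
$$\sqrt{m_q}\,\|\Delta_{N_q}\|\ge c_0\,e^{-D(N_0,N_q)}\|g\|.$$
*The force is supported on $N_0$, is the same for all $t\in N_0$, and points along the coordinate of $N_0$.*

**Proof.** For $1\le i\le q$, put
$$R_i=\frac{m_0E_i}{m_i(\Omega_i^2-E_i^2)}>0,$$
and let $R_{q+1}=0$. By (8), $\Omega_i^2=E_i^2(b_i-1/\rho_i)/(b_i-\rho_i)$. It follows that $\Omega_i^2-E_{i-1}^2=(b_i/\rho_i)(\Omega_i^2-E_i^2)$, and hence
$$R_1(\Omega_1^2-1)=1,\qquad R_{i+1}(\Omega_{i+1}^2-E_i^2)=R_i(\Omega_i^2-E_i^2)\quad(i<q).\tag{13}$$
By (9) and (13), the $R_i$ decrease. Define $\delta_i=\sqrt{R_i-R_{i+1}}$ for $1\le i\le q$, and $\delta_0=1/(ak)$.

For $j<q$, (13) says that $E_j^2\delta_j^2=\Omega_j^2R_j-\Omega_{j+1}^2R_{j+1}$. Also $E_q^2\delta_q^2\le\Omega_q^2R_q$. Summing,
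$$\sum_{j=i}^qE_j^2\delta_j^2\le\Omega_i^2R_i\qquad(1\le i\le q).\tag{14}$$

Let $\mathbf v_0,\dots,\mathbf v_q$ be the coordinate vectors. Set
$$f_t=\delta_0\mathbf v_0,\quad e_t=\sum_{j=1}^qE_j\delta_j\mathbf v_j\qquad(t\in N_0),$$
$$e_t=\frac k{\Omega_i}\sum_{j=i}^qE_j\delta_j\mathbf v_j\qquad(t\in N_i\setminus N_{i-1},\ 1\le i\le q),$$
and let all other $e_t,f_t$ vanish. By (10), $m_0+k\sum_{i=1}^j(m_i-m_{i-1})/\Omega_i=m_j/E_j$. Thus (6) gives $\Delta_{N_j}=\delta_j\mathbf v_j$ for $0\le j\le q$, and all other blocks vanish.

We check the norm condition of Lemma 2. For $t\in N_i\setminus N_{i-1}$, (14) gives $\|e_t\|^2\le k^2R_i=k^2\|u_t\|^2$. For $t\in N_0$, since $\Omega_1>1/k$,
$$\|e_t\|^2\le\frac{\Omega_1^2}{\Omega_1^2-1}\le\frac1{a^2}=k^2\delta_0^2\le k^2\|u_t\|^2.$$
So $\Delta$ is a response to $g=f/\eta$, and $\|g\|=\sqrt{m_0}/(ak\eta)$. By (9), $\delta_q^2=R_q\ge k^2m_0/(4m_qE_q)$, which proves the claim. $\square$

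Now fix a group $U$. Let the subscript $z$ denote the blocks of $U$ and its ancestors, and let $y$ denote all other blocks. Put
$$K=H_{zz}-H_{zy}H_{yy}^{-1}H_{yz},\qquad\psi=F_z-H_{zy}H_{yy}^{-1}F_y.$$
Then $K\Delta_z=\psi$. Minimizing the quadratic forms in $W\preceq H\preceq\kappa W$ over the $y$-blocks gives $W_z\preceq K\preceq\kappa W_z$.

**Lemma 5.** *Let $g$ and $\tilde g$ be supported on distinct children $Q$ and $\tilde Q$ of $U$. Then $\psi$ depends only on $g$ and the matrices $A_t$ with $t\in Q$, and*
$$\sum_t\langle\tilde g_t,u_t\rangle=\langle\tilde\psi,K^{-1}\psi\rangle=\langle\tilde\Delta_z,K\Delta_z\rangle.$$

**Proof.** A group that meets $Q$ and does not contain $U$ lies inside $Q$, and likewise for $\tilde Q$. Hence $H_{yy}$ is block diagonal with three parts: the groups inside $Q$, those inside $\tilde Q$, and the rest. The vector $F_y$ is supported on the first part, which proves the claim about $\psi$. The vector $\tilde F_y$ is supported on the second part. Therefore the first term vanishes in the block inversion formula
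$$\langle\tilde F,H^{-1}F\rangle=\langle\tilde F_y,H_{yy}^{-1}F_y\rangle+\langle\tilde\psi,K^{-1}\psi\rangle.$$
Equation (5) completes the proof. $\square$

**Proof of Theorem 2.**

*The case $s\in N$.* Take $N_0=\{s\}$. Inequality (12) and Lemma 4 give the two bounds on $\beta(s,N)$ when $N\ne\{s\}$. Also $\beta(s,\{s\})=\gamma(s,s)=1$, by (4) and the coordinate scheme of $\{s\}$ with $A_t=I$.

*Upper bounds for $s\notin N$.* Let $U$ be the smallest group containing $s$ and $N$. They lie in distinct children $Q$ and $\tilde Q$ of $U$, and $D(s,N)=D(s,U)+D(N,U)$. Let $g$ be supported on $\{s\}$ and $\tilde g$ on $N$. Use Lemma 5, the bound $K\preceq\kappa W_z$, and (12) for each of the two forces. This gives
$$\Big|\sum_{t\in N}\langle\tilde g_t,u_t\rangle\Big|\le32\kappa^2e^{-D(s,N)}\|g\|\|\tilde g\|.$$
Since $\tilde g$ is arbitrary,
$$\sqrt{|N|}\,\|\Delta_N\|\le\Big(\sum_{t\in N}\|u_t\|^2\Big)^{1/2}\le32\kappa^2e^{-D(s,N)}\|g\|.$$
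This bounds $\beta(s,N)$. With $N=\{t\}$, it also bounds $\gamma(s,t)$.

*Lower bounds for $s\notin N$.* Apply Lemma 4 to the chain from $\{s\}$ to $U$, and separately to the chain from $N$ to $U$. In each instance the $z$-block is one-dimensional and $K\ge|U|$. Hence
$$|\psi|\ge c_0\sqrt{|U|}\,e^{-D(s,U)}\|g\|,\qquad|\tilde\psi|\ge c_0\sqrt{|U|}\,e^{-D(N,U)}\|\tilde g\|.$$

Combine the two instances in the coordinate scheme of the whole path from $\{s\}$ to $N$. Use the matrices of the first instance on $Q$ and those of the second on $\tilde Q$, extended by the identity on the added coordinates. Use the identity for all other tasks. The added coordinates are decoupled within each task, so by Lemma 5 the values $\psi$ and $\tilde\psi$ are unchanged. The new $K$ is at most $\kappa|U|$. By the form of $\tilde g$,
$$\sqrt{|N|}\,\|\Delta_N\|\,\|\tilde g\|\ge\Big|\sum_t\langle\tilde g_t,u_t\rangle\Big|=\frac{|\psi\tilde\psi|}K\ge\frac{c_0^2}\kappa e^{-D(s,N)}\|g\|\|\tilde g\|.$$
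This proves the lower bound on $\beta$. The one on $\gamma$ follows from $\|u_t\|\ge\|\Delta_{\{t\}}\|$.

*The coefficient $\Lambda$.* By (5), $\Lambda(t)$ is the supremum of $\sum_s\|u_s\|$ over responses to a unit force on task $t$. Take $N_0=\{t\}$. Since $\sum_s\|u_s\|\ge T\|\Delta_{[T]}\|$, Lemma 4 with $q=p$ gives the lower bound.

For the upper bound, put $G_j=m_j/E_j\ge1$. For $j\ge1$ the index $j^-$ exists, and (11) gives
$$\sum_{s\in N_j\setminus N_{j^-}}\|u_s\|\le4\sqrt{\kappa G_j}.$$
Since $b_i-1/\rho_i\le b_i-1/b_i\le2(b_i-1)$, identity (8) yields $\rho_i/b_i\le1-\frac{k^2}2(1-1/b_i)$. Moreover,
$$\sum_{j^-<i\le j}(1-1/b_i)\ge\frac{m_j-m_{j^-}}{m_j}\ge\frac12 .$$
Hence $G_{j^-}\le e^{-k^2/4}G_j$. Iterate $j\mapsto j^-$ from $p$ down to $0$, and use $\|u_t\|\le1$. We obtain
$$\sum_s\|u_s\|\le1+\frac{4\sqrt{\kappa G_p}}{1-e^{-k^2/8}}\lesssim\sqrt T\,e^{-D(t,[T])}.$$

Lemma 1 realizes all the lower bounds by least squares with binary labels, without changing the dimension. $\square$

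### 4.4 Proofs of Corollary 1 and Proposition 2

**Proof of Corollary 1.** For $x>0$, both $\sinh(ax)$ and $\sinh(x+\ln a)$ are at most $a\sinh x$. Thus
$$\max\{ax,\ x+\ln a\}\le\varphi(x)<x.$$
In particular, $D(s,U)\ge\frac a2\ln|U|$ whenever $s\in U$. Let $U$ be the highest group on the path concerned. Theorem 2 then gives the three upper bounds. Item 3 follows from the other two bounds on $\varphi$. Item 2 follows because every edge of a complete $b$-ary tree has length $\frac{a_b}2\ln b$.

For item 1, take the hierarchy whose groups are the singletons and the sets $[j]$. For $0\le x\le1$, we have $\varphi(x)\le a\sinh x\le ax+x^3$. Since $\sum_{j\ge2}\ln^3\frac j{j-1}$ converges,
$$D(1,[m])=\tfrac a2\ln m+\mathcal O(1).$$
This attains the bounds on $\beta$ and $\Lambda$. For $\gamma$ with $M\ge2$, join two such trees, of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$, at a root, and take the first task of each. $\square$

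**Proof of Proposition 2.** By the normal equations, $\theta-\theta^\circ$ is the response, with $A_s=\Sigma_s$, to the force
$$g_s=\Sigma_s(h_s^*-h_s^\circ)+\frac1n\sum_i\xi_{s,i}x_{s,i}.$$
The first term has norm at most $\kappa\epsilon$. Hence $\|Eh_t-h_t^*\|\le(1+\kappa\Lambda(t))\epsilon$.

The second term gives $\operatorname{Cov}(F)\preceq(\nu^2/n)H$. Therefore
$$\operatorname{Cov}(\theta)\preceq\frac{\nu^2}nH^{-1}\preceq\frac{\nu^2}nW^{-1}.$$
Taking the trace over the blocks $N\ni t$ gives the variance term.

For the converse, choose a response with $\max_s\|g_s\|=\epsilon$ and $\|u_t\|\ge\Lambda(t)\epsilon/2$. Take features with $\Sigma_s=A_s$, and noiseless labels generated by $h_s^*=A_s^{-1}g_s$. Then $\|h_s^*\|\le\epsilon$, and (1) returns $h_t=u_t$. Separate training returns $h_s^*$. The single pooled predictor is $(\sum_sA_s)^{-1}\sum_sg_s$, whose norm is at most $\epsilon$. $\square$

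## 5 Conclusions

Under joint training, the stability of a shared parameter depends on the whole sharing pattern. Its worst-case value is given exactly by the program of Theorem 1. In a hierarchy, influence decays exponentially in an explicit tree metric. This gives the rate $1/m$ at bounded depth and the sharp rate $m^{-1/2-\sqrt\kappa/(1+\kappa)}$ at arbitrary depth. Overlapping groups lower it to $m^{-1/2}$.

Throughout, the pattern was fixed before the data were seen. It remains open whether a similar formula holds when the pattern is itself learned, for example through penalties that fuse the parameters of different tasks.
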